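\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[letterpaper,margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Level and Stage Bounds for Matching Holm's Procedure\\ by Ordered Bonferroni Retesting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gatekeeping procedure of Qiu, Guo and Sarkar applies Bonferroni tests repeatedly to ordered families and transfers levels through a fixed matrix. For two hypotheses it can reproduce Holm's procedure. We ask how close ordered retesting can come to Holm's procedure for $n$ hypotheses. Say that a procedure has factor $C$ if it controls the familywise error rate at level $\alpha$ under arbitrary dependence and always makes every rejection that Holm's procedure makes at level $\alpha/C$. We prove that the best factor of the Qiu--Guo--Sarkar procedure, over all families, allocations and transition matrices, has order $\sqrt{n/\log n}$. This order is already attained without retesting. We then consider all nonrandomized procedures that make $r$ passes in a fixed order, with thresholds determined by earlier test outcomes. For fixed $r$, their best factor is asymptotic to $(r!\log n)^{1/r}$. In this class, factor $1$ requires exactly $n$ passes, whereas a fixed noninteger factor $C>1$ requires $\Theta\{(\log n)^{1/\lfloor C\rfloor}\}$ passes. An explicit procedure attains these rates, and an extension treats equal-sized families tested at a common threshold.
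\end{abstract}

\section{Introduction}

Many procedures for controlling the familywise error rate (FWER) test hypotheses in a prescribed order and raise their thresholds after rejections. A hypothesis that fails early may then deserve another test. Retesting of this kind appears in the gatekeeping procedures of \citet{guilbaud} and \citet{dkt}, in superchain procedures \citep{superchain}, and in graphical procedures with cycles \citep{bretz,burman}. General sufficient conditions for validity are given by \citet{hbm} and \citet{gs}.

Procedures that make only one pass have a literature of their own. \citet{hk} test at threshold $\alpha/k$ until $k$ tests have failed. \citet{qgl} allow the threshold to depend on the numbers of earlier rejections and failures. Forward-only graphs and closed tests for online testing are studied by \citet{tr} and \citet{fbb}.

\citet{qgs} propose a retesting procedure with Bonferroni components and a fixed transition matrix, which we call the QGS procedure. They prove FWER control under arbitrary dependence and show that, with $n$ hypotheses, at most $n$ stages add rejections. They note that a specification for two hypotheses coincides with the procedure of \citet{holm}. Their simulations show small gains over a single pass and a loss relative to a hypothesis-level graph. This leaves two questions. Can the loss be removed by a better choice of families, allocations and matrix? If other updating rules are allowed, how much can each additional stage achieve?

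We answer both questions with Holm's procedure as the benchmark. We measure a level-$\alpha$ procedure by the least $C$ for which it always contains the rejections of Holm's procedure at level $\alpha/C$. Table~\ref{tab:summary} lists the best factors. Retesting does not improve the order of the QGS factor. A different rule attains $\log n$ in one pass, and one retest reduces this to about $\sqrt{2\log n}$. If the factor is a fixed noninteger $C>1$, the number of stages needed has order $(\log n)^{1/\lfloor C\rfloor}$, so the exponent changes whenever $C$ crosses an integer. The lower bounds for $r$ stages cover every nonrandomized rule that is valid under arbitrary dependence and chooses thresholds from earlier test outcomes. We know of no earlier lower bounds for this trade-off between level and stages.

\begin{table}[htbp]
\centering
\caption{Best factor relative to Holm's procedure as $n\to\infty$. The classes are defined in Section~\ref{sec:notation}.}
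\label{tab:summary}
\smallskip
\begin{tabular}{ll}
\hline
Class of procedures & Best factor\\
\hline
QGS, with or without retesting & $\Theta(\sqrt{n/\log n})$\\
All one-stage procedures & $1+\frac12+\cdots+\frac1n$\\
All two-stage procedures & $(1+o(1))\sqrt{2\log n}$\\
All $r$-stage procedures, $r$ fixed & $(1+o(1))(r!\log n)^{1/r}$\\
All $n$-stage procedures & $1$\\
\hline
\end{tabular}
\end{table}

Our construction nests tests of the Hommel--Kropf type, and its one-stage version belongs to the class of \citet{qgl}. The binomial recursion in its analysis is the one familiar from the egg-dropping puzzle \citep{boardman}. The lower bounds need further arguments, because a procedure may spread its level over many thresholds and reuse it after rejections.

Section~\ref{sec:prelim} gives an example and the definitions. Section~\ref{sec:main} states the construction and the bounds, and Section~\ref{sec:family} extends them to family-level tests. Section~\ref{sec:conclusion} discusses their limits. All proofs are in the Appendix.

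\section{Preliminaries}\label{sec:prelim}

\subsection{A motivating example}

\begin{example}[Six hypotheses, two stages]\label{ex:six}
Pass twice through $H_1,\ldots,H_6$. On reaching an unrejected hypothesis, let $u$ be the current number of unrejected hypotheses, and let $j$ be its position among them. Test it at threshold $\frac23\alpha f_u(j)$, where $f_u(j)$ is given by
\[
\begin{array}{c|cccccc}
 & j=1&2&3&4&5&6\\\hline
u=6&1/3&1/3&1/3&1/6&1/6&1/6\\
5&1/3&1/3&1/3&1/4&1/5&\\
4&1/3&1/3&1/3&1/4&&\\
3&1/3&1/3&1/3&&&\\
2&1&1/2&&&&\\
1&1&&&&&
\end{array}
\]
By Theorem~\ref{thm:construct}, this procedure controls the FWER at level $\alpha$ and contains all rejections of Holm's procedure at level $2\alpha/3$. By Theorem~\ref{thm:fixedr}, the best such guarantee for a single pass is level $20\alpha/49$.
\end{example}

\subsection{Notation and definitions}\label{sec:notation}

Fix $\alpha\in(0,1)$ and ordered hypotheses $H_1,\ldots,H_n$, $n\ge2$, with $p$-values in $(0,1]$. Write $[n]=\{1,\ldots,n\}$ and $\gamma_n=\sum_{k=1}^n1/k$. Logarithms are natural. A procedure is \emph{valid} if its FWER is at most $\alpha$ for every set of true nulls and every joint distribution in which the true nulls satisfy $\Pr(p_i\le t)\le t$ for all $t\in[0,1]$.

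An \emph{$r$-stage procedure} makes $r$ passes through the hypotheses in their given order. On reaching an unrejected $H_i$, it chooses a threshold $t\ge0$ and rejects $H_i$ if $p_i\le t$. The threshold may be any deterministic function of the outcomes (rejection or failure) of all earlier comparisons. Threshold zero skips a hypothesis. We call the currently unrejected hypotheses \emph{survivors}.

A procedure \emph{has factor $C$} if it is valid and, for every $p$-value vector, rejects every hypothesis rejected by Holm's procedure at level $\beta=\alpha/C$. Let $C_r(n)$ be the infimum of the factors of $r$-stage procedures. Let $S(n,C)$ be the least $r$ for which some $r$-stage procedure has factor $C$.

Put $z_i=p_i/\beta$. Let $h$ be the largest integer $k\ge1$ such that at least $k$ of the $z_i$ exceed $1/k$, with $h=0$ if there is none. Holm's procedure at level $\beta$ leaves $h$ hypotheses unrejected, and
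\begin{equation}\label{eq:holm}
\begin{gathered}
\#\{i:z_i>1/k\}<k\quad\text{for every integer }k>h,\\
\text{Holm's procedure rejects }H_i\iff z_i\le 1/(h+1).
\end{gathered}
\end{equation}

The QGS procedure \citep[Algorithm~2]{qgs} divides the hypotheses into consecutive families $F_1,\ldots,F_m$ of sizes $n_1,\ldots,n_m$. It uses allocations $\alpha_i\ge0$ with sum $\alpha$ and a nonnegative matrix $(g_{ij})$ with zero diagonal and row sums at most one. In stage $s$ it tests $F_i$ at threshold $\alpha_{i(s)}/n_i$, where
\begin{equation}\label{eq:qgs}
\alpha_{i(s)}=\alpha_i+\sum_{j<i}\rho_{j(s)}g_{ji}\alpha_{j(s)}+\sum_{l>i}\rho_{l(s-1)}g_{li}\alpha_l .
\end{equation}
Here $\rho_{j(s)}$ is the fraction of $F_j$ rejected by the end of stage $s$, and $\rho_{j(0)}=0$. By Theorem~3.1 of that paper, this $n$-stage procedure is valid. Let $C_{\rm QGS}(n)$ be the infimum of its factors over all family divisions, allocations and matrices.

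\subsection{Reduction to monotone weights}

A \emph{table} on a finite ordered set $L$ consists of numbers $w_i(J)\ge0$, for $i\in J\subseteq L$, such that $w_i(J)\ge w_i(J')$ whenever $i\in J\subseteq J'$. Its \emph{cost} is $\max_J\sum_{i\in J}w_i(J)$. We write $w(J)$ for the vector $(w_i(J))_{i\in J}$. The \emph{sweep} of a table on $[n]$ tests $H_i$ at threshold $\beta w_i(U)$, where $U$ is the current set of survivors.

\begin{lemma}\label{lem:table}
Let $\beta=\alpha/C$.
\begin{enumerate}
\item[(a)] The sweep of a table of cost at most $C$ is valid for any number of stages.
\item[(b)] Given an $r$-stage procedure with factor $C$, let $\beta w_i(J)$ be the largest threshold that it applies to $H_i$, on any input, at a time when all members of $J$ survive. Set $w_i(J)=0$ if there is no such comparison. Then $w$ is a table of cost at most $C$, its $r$-stage sweep has factor $C$, and $w_i(J)\ge1/|J|$.
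\end{enumerate}
\end{lemma}

Part (a) is the usual sequential rejection argument \citep{hbm,gs}. Part (b) lets us prove lower bounds for tables only.

\section{Main Results}\label{sec:main}

\subsection{Procedures with a fixed transition matrix}

\begin{theorem}\label{thm:qgs}
For all $n\ge55$,
\[
\sqrt{\frac{n}{20\gamma_n}}\;\le\; C_{\rm QGS}(n)\;\le\;4\sqrt{\frac{n}{\log n}}.
\]
The upper bound is attained by a specification with forward transfers only.
\end{theorem}

The lower bound includes the two-layer procedure of \citet{qgs}, which is the case of \eqref{eq:qgs} with no transfers within a layer. By comparison, the equally weighted complete graph of \citet{bretz} is Holm's procedure and has factor one. For large $n$, the efficiency loss of \eqref{eq:qgs} therefore cannot be removed by tuning.

\subsection{A procedure with nested thresholds}

For integers $0\le a\le b$, a \emph{schedule of depth $r$} on $[a,b]=\{a,\ldots,b\}$ is a sequence $\mathcal P_0,\ldots,\mathcal P_r$ of partitions of $[a,b]$ into intervals. Each partition refines the preceding one, $\mathcal P_0$ has one block, and $\mathcal P_r$ consists of singletons.

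For $u\in[a,b]$, let $\mathcal K(u)$ be the set of $k\le u$ with the following property: for some $s\in[r]$, the number $k$ is the left endpoint of a block of $\mathcal P_s$ and lies in the same block of $\mathcal P_{s-1}$ as $u$. List this set as $a=k_0<k_1<\cdots<k_t=u$. The \emph{price} of the schedule is
\[
\max_{u}\ \sum_{l=1}^{t}\Bigl(1-\frac{k_{l-1}}{k_l}\Bigr).
\]
For a schedule on $[0,n]$, define
\[
f_u(j)=\frac1{\min\{k\in\mathcal K(u):k\ge j\}},\qquad 1\le j\le u\le n.
\]
Example~\ref{ex:six} has $r=2$, $\mathcal P_1=\{[0,2],[3,5],[6,6]\}$ and price $3/2$.

\begin{algorithm}[htbp]
\caption{Bonferroni retesting with nested thresholds}\label{alg}
\begin{flushleft}
\textbf{Initialization.} Choose a schedule of depth $r$ on $[0,n]$ with price at most $C$. Set $U=[n]$.

\medskip
\textbf{Each stage.} Visit $i=1,\ldots,n$. If $i\in U$, let $u=|U|$ and $j=|U\cap[i]|$. If $p_i\le\alpha f_u(j)/C$, reject $H_i$ and remove $i$ from $U$.

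\medskip
\textbf{Stopping rule.} Stop after stage $r$.
\end{flushleft}
\end{algorithm}

\begin{theorem}\label{thm:construct}
Algorithm~\ref{alg} has factor $C$. If $d,r\ge1$ are integers, $0<\theta\le1$ and
\[
\log n<\theta\left\{\binom{r+d}{d}-1\right\},
\]
then there is a schedule of depth $r$ on $[0,n]$ with price at most $d+\theta$.
\end{theorem}

\begin{remark}
The algorithm can be read as a search for the unknown $h$. Testing at threshold $\beta/k$ until $k$ failures occur either shows that $h\ge k$, at a cost of $\beta$, or leaves fewer than $k$ survivors. A total level of $C\beta$ pays for about $C$ such failed attempts at widely separated values of $k$. This explains the role of $\lfloor C\rfloor$ below.
\end{remark}

\subsection{Matching lower bounds}

\begin{theorem}[Fixed number of stages]\label{thm:fixedr}
We have $C_1(n)=\gamma_n$. For every fixed $r\ge1$,
\[
C_r(n)=(1+o(1))\,(r!\log n)^{1/r}\qquad(n\to\infty).
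\]
\end{theorem}

\begin{theorem}[Fixed factor]\label{thm:fixedC}
We have $S(n,1)=n$. If $d\ge1$ is an integer and $d<C<d+1$, then
\[
S(n,C)=\Theta\bigl\{(\log n)^{1/d}\bigr\},
\]
with constants depending only on $C$. The lower bound also holds for $C=d$.
\end{theorem}

Thus $n$ stages are necessary to guarantee Holm's rejections at level $\alpha$. The number needed has order $\log n$ at level $0.99\alpha$, and still at $0.51\alpha$, but has order $\sqrt{\log n}$ at $0.49\alpha$.

\section{A Family-Level Extension}\label{sec:family}

Suppose that there are $m$ consecutive families, each of size $q$, so that $n=mq$. Call a procedure \emph{family-level} if, at each visit to a family, it applies to all survivors in that family a single threshold fixed on entry. These are the procedures with Bonferroni components and an arbitrary outcome-based updating rule.

\begin{theorem}\label{thm:family}
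For fixed $r$ and $q$, the best factor of an $r$-stage family-level procedure is $(1+o(1))(r!\log n)^{1/r}$ as $m\to\infty$. If $d\ge1$ is an integer and $d<C<d+1$, the least number of stages of a family-level procedure with factor $C$ is
\[
\Theta\bigl\{\log q+(\log m)^{1/d}\bigr\},
\]
with constants depending only on $C$. Both upper bounds are attained by rules that use only the numbers of rejections in the families.
\end{theorem}

\section{Concluding Remarks}\label{sec:conclusion}

For families of fixed size, the polynomial loss in Theorem~\ref{thm:qgs} is due to the updating rule \eqref{eq:qgs}. With the same Bonferroni components, the same testing order and the same information about rejections, a single retest achieves a factor of about $\sqrt{2\log n}$, and this is asymptotically optimal.

The factor is a worst-case guarantee against an equally weighted benchmark. It does not measure average power under a particular model, and Algorithm~\ref{alg} need not contain every rejection of a QGS specification that encodes unequal priorities. The lower bound in Theorem~\ref{thm:qgs} is informative only for large $n$. The restriction to test outcomes is also essential, since a procedure that read all $p$-values in its first pass could apply Holm's procedure in its second.

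We have not determined the order of $S(n,d)$ for integers $d\ge2$. Our results place it between constant multiples of $(\log n)^{1/d}$ and $(\log n)^{1/(d-1)}$. The leading constants in Theorem~\ref{thm:fixedC} also remain open.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{lemma}{0}

\subsection{Proof of Lemma~\ref{lem:table}}

(a) Let $T$ be the set of true nulls. The first false rejection occurs while $U\supseteq T$, so it requires $p_i\le\beta w_i(T)$ for some $i\in T$. This has probability at most $\beta C=\alpha$.

(b) There are finitely many outcome histories, so the maxima exist. Monotonicity is immediate from the definition. Suppose that $\beta\sum_{i\in J}w_i(J)>\alpha$. Choose $0\le s_i\le\beta w_i(J)$ with $\alpha<\sum_{i\in J}s_i\le1$.

For each $i$ with $s_i>0$, take an input on which the threshold $\beta w_i(J)$ is applied to $H_i$ while $J$ survives. Raising all $p$-values in $J$ to one preserves the history up to that comparison. If we then lower $p_i$ to $s_i$, the procedure rejects $H_i$ at that comparison or earlier. Give this modified input probability $s_i$, and give the remaining probability to $(1,\ldots,1)$. Each $p_i$, $i\in J$, equals $s_i$ with probability $s_i$ and equals one otherwise. Taking $J$ as the set of true nulls gives an FWER above $\alpha$, a contradiction. Hence the cost is at most $C$.

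Run the procedure and the sweep together, with survivor sets $U$ and $U'$. While $U'\subseteq U$, the procedure's threshold for $i\in U'$ is at most $\beta w_i(U)\le\beta w_i(U')$. The inclusion therefore persists, and the sweep has factor $C$.

Finally, set $p_i=\beta/|J|$, set the other $p$-values in $J$ to one, and set those outside $J$ to $\beta/n$. Holm's procedure rejects $H_i$. The sweep's thresholds are at most $\alpha<1$, so $J$ survives until $H_i$ is rejected. This forces $w_i(J)\ge1/|J|$. \qed

\subsection{Proof of Theorem~\ref{thm:qgs}}

\emph{Lower bound.} Consider a specification with factor $C$. By Lemma~\ref{lem:table}(b), $C\ge1$. Put $\alpha_i'=\alpha_i+\sum_{l>i}g_{li}\alpha_l$, so that $\sum_i\alpha_i'\le2\alpha$. By \eqref{eq:qgs} and induction on $i$, the level of $F_i$ at any time when all of $J$ survives is at most
\[
a_i(J)=\alpha_i'+\sum_{j<i}\frac{|F_j\setminus J|}{n_j}\,g_{ji}\,a_j(J).
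\]

We use the standard reading of graph weights as hitting probabilities. Define a strictly increasing Markov chain on $[n]$. It starts at each member of $F_i$ with probability $\alpha_i'/(2\alpha n_i)$. From a member of $F_j$, it moves to each member of $F_i$, $i>j$, with probability $g_{ji}/n_i$. With any remaining probability it is killed.

The probability of reaching a given member of $F_i$ without an earlier visit to $J$ is $a_i(J)/(2\alpha n_i)$, because these quantities satisfy the same recursion. Let $\pi(t,J)$ be the probability that the first visit to $J$ is at $t\in J$. Lemma~\ref{lem:table}(b) gives
\begin{equation}\label{eq:hit}
\pi(t,J)\ge\frac1{2C|J|}.
\end{equation}
In particular, every state is visited with probability at least $1/(2C)$. Let $\mu_j$ be the expected length of the jump from state $j$, counting killing as length zero. The total distance travelled is at most $n$, so $\sum_j\mu_j\le2Cn$.

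We now construct a small random set that shields a state from the chain. For $t\in[n]$, put
\[
\phi_t(t)=1,\qquad \phi_t(j)=\frac1{(t-j)\gamma_n}\quad(j<t),
\]
and let $\phi_t$ vanish after $t$ and at the killed state. Then $\sum_t\phi_t(j)\le2$ for every $j$. For $j<t$, let $\psi_t(j)=\mathbb E\{\phi_t(Y)\}/\phi_t(j)$, where $Y$ is the state following $j$. Form $B_t$ by including each $j<t$, independently of the others and of the chain, with probability
\[
1-\frac1{\max\{1,\psi_t(j)\}}\le(\psi_t(j)-1)_+ .
\]
Averaged over $B_t$, the probability that the chain started at $j$ reaches $t$ without visiting $B_t$ is at most $\phi_t(j)$. This is clear for $j\ge t$. For $j<t$, backward induction bounds it by $\mathbb E\{\phi_t(Y)\}/\max\{1,\psi_t(j)\}\le\phi_t(j)$.

For a jump of length $\Delta$ from $j$,
\[
\sum_{t>j}\left(\frac{\phi_t(j+\Delta)}{\phi_t(j)}-1\right)_+
\le\Delta\gamma_n+\sum_{y=1}^n\frac{\Delta}{y}=2\Delta\gamma_n,
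\]
where the terms come from $t=j+\Delta$ and $t=j+\Delta+y$. By convexity, $\sum_{t>j}(\psi_t(j)-1)_+\le2\gamma_n\mu_j$. If $t$ is uniform on $[n]$, we therefore have
\[
\mathbb E|B_t|\le4C\gamma_n,\qquad \mathbb E\,\pi(t,B_t\cup\{t\})\le2/n.
\]
Now \eqref{eq:hit} and Jensen's inequality give $2/n\ge1/\{2C(1+4C\gamma_n)\}$. Hence $n\le20C^2\gamma_n$.

\medskip\noindent
\emph{Upper bound.} Let $\xi=\sqrt{\log n/(4n)}\le1/2$ and $C=2/\xi$, so that $\beta=\alpha\xi/2$. Use singleton families, with $g_{ij}=\xi(1-\xi)^{j-i-1}$ for $j>i$ and $g_{ij}=0$ otherwise. Choose allocations satisfying
\[
\alpha_i\ge\beta(1-\xi)^{i-1}+\frac{\alpha}{2n}.
\]
This is possible because the right-hand sides sum to at most $\alpha$.

In the first stage, let $v_i$ be $\beta(1-\xi)^{i-1}$ plus the level transferred to $H_i$. Then $v_1=\beta$, $\alpha_{i(1)}\ge v_i+\alpha/(2n)$, and
\[
v_{i+1}=(1-\xi)v_i+\xi\alpha_{i(1)}\mathbf 1\{H_i\text{ is rejected}\}.
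\]
So $v_i$ does not decrease at a rejection, and it is multiplied by $1-\xi$ at a failure. After $k-1$ failures, the threshold is at least $\beta\{(1-\xi)^{k-1}+1/(n\xi)\}$.

This bound is at least $\beta/k$. For $k\ge n\xi$ the second term suffices. On $[1,n\xi]$, the function $k(1-\xi)^{k-1}$ is log-concave, equals one at the left endpoint, and is at least $n\xi e^{-2n\xi^2}=\frac12\sqrt{\log n}\ge1$ at the right endpoint.

It follows by induction that every threshold is at least $\beta/(h+1)$. Indeed, all earlier failures then have $z_i>1/(h+1)$, so by \eqref{eq:holm} there are at most $h$ of them. All of Holm's rejections are therefore made. \qed

\subsection{Proof of Theorem~\ref{thm:construct}}\label{app:construct}

\emph{Validity.} Blocks are intervals, so $k\in\mathcal K(u)$ and $k\le u'\le u$ imply $k\in\mathcal K(u')$. Also $u'\in\mathcal K(u')$. Thus $f_u(j)$ is nonincreasing in $u$ as well as in $j$, and $w_i(J)=f_{|J|}(|J\cap[i]|)$ is a table. Since $\sum_jf_u(j)=\sum_l(k_l-k_{l-1})/k_l$, its cost is the price of the schedule. Lemma~\ref{lem:table}(a) applies.

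\medskip\noindent
\emph{Containment.} We prove a slightly more general statement for later use:
\begin{quote}
$(*)$ Let $h'$ be an integer with $h\le h'\le n$. If each threshold is at least $\beta\min\{f_u(j),1/(h'+1)\}$, then every survivor of stage $r$ has $z_i>1/(h'+1)$.
\end{quote}
Taking $h'=h$ gives the containment by \eqref{eq:holm}.

Let $b_s$ be the right endpoint of the block of $\mathcal P_s$ containing $h'$. Then $b_0=n$ and $b_r=h'$. Suppose that stage $s$ starts with at most $b_{s-1}$ survivors, and put $k=b_s+1>h'$. We show by induction along the stage that each threshold is at least $\beta/k$.

Survivors already tested in this stage have $z_i>1/k$, so $j\le k$ by \eqref{eq:holm}. If $u<k$, then $f_u(j)\ge1/u>1/k$. Otherwise $h'<k\le u\le b_{s-1}$, so $k\in\mathcal K(u)$ and $f_u(j)\ge1/k$. This proves the bound on the thresholds. All survivors of stage $s$ therefore have $z_i>1/(b_s+1)$, and there are at most $b_s$ of them. Induction on $s$ proves $(*)$.

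\medskip\noindent
\emph{Price.} Let $V_r(a,b)$ be the least price of a schedule of depth $r$ on $[a,b]$. Then $V_1(a,b)=\sum_{k=a+1}^b1/k$, and $V_r\le V_{r-1}$. Placing $[a,k-1]$ before the blocks of $\mathcal P_1$ in a schedule on $[k,b]$ gives
\begin{equation}\label{eq:price}
V_r(a,b)\le\max\{V_{r-1}(a,k-1),\ 1+V_r(k,b)\}\qquad(r\ge2,\ a<k\le b).
\end{equation}
Put $\bar a=a$ for $a\ge1$ and $\bar a=e^{-\theta}$ for $a=0$. We claim that, for integers $d\ge0$ with $(a,d)\ne(0,0)$,
\[
b<\bar a\exp\left\{\theta\binom{r+d}{d}\right\}\quad\Longrightarrow\quad V_r(a,b)\le d+\theta.
\]
If $a\ge1$ and either $r=1$ or $d=0$, then $V_1(a,b)\le\log(b/a)\le\theta(d+1)\le d+\theta$. If $a=0$ and $r=1$, then $V_1(0,b)\le1+\theta d\le d+\theta$.

In the remaining cases, $r\ge2$ and $d\ge1$, and we use induction on $r+d$. Set
\[
k=\left\lceil\bar a\exp\left\{\theta\binom{r-1+d}{d}\right\}\right\rceil>a.
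\]
If $b<k$, the claim for $r-1$ applies. Otherwise it gives $V_{r-1}(a,k-1)\le d+\theta$. Pascal's identity gives $b<k\exp\{\theta\binom{r+d-1}{d-1}\}$, so $V_r(k,b)\le d-1+\theta$. Now \eqref{eq:price} proves the claim. The case $a=0$, $b=n$ is the theorem. \qed

\subsection{Chains of survivors and a restriction lemma}

For a nonnegative vector $v$ and real $x>0$, put $N_v(x)=\#\{i:v_i\ge1/x\}$. Write $v|A$ for the restriction of $v$ to $A$. We use repeatedly that
\begin{equation}\label{eq:mass}
N_v(x)\le x\sum_iv_i,\qquad \int_0^\infty N_v(x)\,\frac{dx}{x^2}=\sum_iv_i .
\end{equation}

For a table on $L$, a \emph{chain of length $s$} is a sequence $L=U_0\supseteq U_1\supseteq\cdots\supseteq U_s$. Its \emph{trace} is the vector $\ell$ with entries
\[
\ell_i=\max_{1\le t\le s:\ i\in U_t}w_i\bigl(\{j\in U_t:j\le i\}\cup\{j\in U_{t-1}:j>i\}\bigr),
\]
where an empty maximum is zero. Monotonicity gives three facts.
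\begin{enumerate}
\item[(T1)] If $z_i>\ell_i$ for all $i$, then all of $U_t$ survives stage $t$ of the sweep. This follows by induction over the comparisons.
\item[(T2)] For $i\in U_s$, we have $\ell_i\le w_i(U_s)$.
\item[(T3)] Appending $U_{s+1}$ changes the trace only on $U_{s+1}$. If $U_{s+1}$ contains an initial segment $P$ of $U_s$, the new trace equals $w(U_s)$ on $P$.
\end{enumerate}

Let $a\ge1$ be real and let $D:[a,\infty)\to\mathbb R\cup\{\infty\}$. A table \emph{meets $(r,a,D)$} if every chain of length $r$ with $|U_r|\ge a$ satisfies
\[
N_\ell(x)\ge D(x)\quad\text{for some real }x\ge|U_r|.
\]
This property is preserved by increasing $r$ or $a$, by decreasing $D$, and by changing $D$ arbitrarily at points where $D(x)>|L|$.

\begin{lemma}\label{lem:meet}
If an $r$-stage procedure has factor $C$, then some table on $[n]$ of cost at most $C$ meets $(r,1,x\mapsto x)$.
\end{lemma}

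\begin{proof}
Take the table of Lemma~\ref{lem:table}(b) and a chain with $U_r\ne\varnothing$. For small $\eta>0$, the values $z_i=\ell_i+\eta$ correspond to $p$-values in $(0,1]$, since $\beta\ell_i\le\alpha<1$. By (T1), $U_r$ survives the sweep, so $h\ge|U_r|$. At least $h$ of the $z_i$ exceed $1/h$. Letting $\eta\to0$ along a sequence on which $h$ is constant gives $N_\ell(h)\ge h$.
\end{proof}

The next lemma keeps a set $A$ unrejected forever. The level spent on $A$ is then unavailable to the other hypotheses.

\begin{lemma}[Restriction]\label{lem:restrict}
Let a table $w$ on $L$ have cost at most $c$ and meet $(r,a,D)$. Take a chain of length $s\le r$ with trace $\ell$, and disjoint sets $A,L'\subseteq U_s$. Then the table $w_i'(J)=w_i(J\cup A)$ on $L'$ has cost at most $c-\sum_{i\in A}w_i(A\cup L')$ and meets
\[
\bigl(r-s,\ a,\ D-N_{\ell|(L\setminus A)}-|A|\bigr).
\]
\end{lemma}

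\begin{proof}
The cost bound follows by applying the cost bound for $w$ to $J\cup A$ and using monotonicity on $A$. Given a chain $L'=V_0\supseteq\cdots\supseteq V_{r-s}$ for $w'$ with trace $\ell'$, extend the original chain by $U_{s+t}=V_t\cup A$ for $t\ge1$. The extended trace is at most $\max(\ell_i,\ell_i')$ on $L'$ and equals $\ell_i$ outside $L'\cup A$. Its counting function is therefore at most $N_{\ell'}+N_{\ell|(L\setminus A)}+|A|$. Since $|U_r|\ge|V_{r-s}|$, the conclusion follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixedr}}

The schedule of depth one has price $\gamma_n$. Conversely, consider a one-stage sweep with factor $C$ and cost at most $C$. Set $p_1=\cdots=p_{k-1}=1$, $p_k=\beta/k$, and all later $p$-values to $\beta/n$. Holm's procedure rejects $H_k$, so $w_k([n])\ge1/k$. Summing over $k$ gives $C\ge\gamma_n$.

For general $r$, Theorem~\ref{thm:construct} with $\theta=1$ and $\binom{r+d}{d}\ge d^r/r!$ gives
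\[
C_r(n)\le\{r!(1+\log n)\}^{1/r}+2.
\]

For the lower bound, fix $\lambda\in(0,1)$. A \emph{cell} is a real interval $[2^j,2^{j+1})$ with $j\in\mathbb Z$. Say that $D$ has \emph{type $(\delta,\nu)$} if $D(x)\ge\delta x$ throughout its domain and $D(x)\ge(\lambda+3\delta)x$ outside at most $\nu$ \emph{exceptional} cells.

\begin{lemma}\label{lem:fixedr}
For $r\ge1$ and $0<\delta\le1$, there is $K=K(r,\lambda,\delta)$ with the following property. If a table on $L\ne\varnothing$ has cost at most $c$ and meets $(r,a,D)$, where $D$ has type $(\delta,\nu)$, then
\[
\log\frac{|L|}{a}\le\frac{(c/\lambda^2)^r}{r!}+K(\nu+1)(c+1)^{r-1}.
\]
\end{lemma}

Apply this lemma to the table of Lemma~\ref{lem:meet}, with $\delta=(1-\lambda)/3$ and $\nu=0$. It gives $\log n\le(C/\lambda^2)^r/r!+K(C+1)^{r-1}$. Hence $\liminf_n C_r(n)/(r!\log n)^{1/r}\ge\lambda^2$, and letting $\lambda\to1$ proves the theorem.

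\begin{proof}[Proof of Lemma~\ref{lem:fixedr}]
Put $\tau=w(L)$, and let $P_k$ be the first $k$ members of $L$. We use induction on $r$.

\medskip\noindent
\emph{(i) One stage.} Let $y$ be real with $a/\delta\le y\le|L|$, and let $k=\lceil y\rceil$. The chain $(L,P_k)$ gives an $x\ge k$ with
\[
\delta x\le D(x)\le N_{\tau|P_k}(x)\le k\le(1+\delta)y.
\]
Thus $x\in[y,2y/\delta]$. If this interval meets no exceptional cell, then $x\le(1+\delta)y/(\lambda+3\delta)\le y/\lambda$, and so $N_\tau(y/\lambda)\ge D(x)\ge\lambda y$. Each exceptional cell excludes a set of $y$ with $\int dy/y\le\log(4/\delta)$. By \eqref{eq:mass},
\[
c\ge\lambda\int_0^\infty N_\tau(y/\lambda)\frac{dy}{y^2}\ge\lambda^2\left\{\log\frac{|L|}a-(\nu+1)\log\frac4\delta\right\}.
\]

\medskip\noindent
\emph{(ii) Division into windows.} Let $r\ge2$. We construct numbers $a_l,x_l$ and sets $A_l$ with $|A_l|\le\delta a_l/4$, starting from $a_0=a$ and $A_0=\varnothing$. Given $a_l$ and $A_l$, let $k_l$ be the largest $k\le|L|$ such that
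\begin{equation}\label{eq:open}
N_{\tau|P_k}(x)<D(x)-\delta x/2\qquad\text{for all }x\ge a_l.
\end{equation}
The value $k=0$ qualifies. If $k_l=|L|$, put $x_l=|L|$ and stop. Otherwise choose $x_l\ge a_l$ at which the inequality fails for $k=k_l+1$. In both cases $k_l+1\ge\delta x_l/2$.

If we have not stopped, put $a_{l+1}=12x_l/\delta$. If $x_l$ lies in an exceptional cell, put $A_{l+1}=A_l$. Otherwise call the step \emph{ordinary}. Then $N_\tau(x_l)\ge(\lambda+5\delta/2)x_l$, so we can form $A_{l+1}$ by adding to $A_l$ exactly $\lceil\lambda x_l\rceil$ new indices with $\tau_i\ge1/x_l$. In either case $|A_{l+1}|\le3x_l=\delta a_{l+1}/4$.

Let $j_l$ be the number of ordinary steps before step $l$. Then
\[
\lambda j_l\le\sum_{i\in A_l}\tau_i\le c.
\]
Each cell meets at most one of the \emph{windows} $[a_l,x_l]$, the last of which may be empty. So at most $\nu$ nonfinal steps are not ordinary, and there are at most $c/\lambda+\nu+1$ windows.

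Call a cell \emph{heavy} if it contains an $x$ with $N_\tau(x)>\delta x$. The next cell then contributes more than $\delta/4$ to the integral in \eqref{eq:mass}, so at most $4c/\delta$ cells are heavy. If $\nu_l$ counts the heavy or exceptional cells meeting window $l$, then $\sum_l\nu_l\le\nu+4c/\delta$.

\medskip\noindent
\emph{(iii) The length of a window.} We claim that, for some $K'=K'(r,\lambda,\delta)$,
\begin{equation}\label{eq:window}
\log\frac{x_l}{a_l}\le\frac{\{(c-\lambda j_l)/\lambda^2\}^{r-1}}{(r-1)!}+K'(\nu_l+1)(c+1)^{r-2}.
\end{equation}
We may assume $x_l\ge16a_l/\delta$. Then $k_l-|A_l|\ge\delta x_l/4-1\ge\delta x_l/8$. Choose $L'\subseteq P_{k_l}\setminus A_l$ with $|L'|=\lfloor\delta x_l/8\rfloor\ge\delta x_l/16$.

Apply Lemma~\ref{lem:restrict} to the chain $(L,P_{k_l}\cup A_l)$ with $A=A_l$. By (T3), we obtain a table on $L'$ of cost at most $c-\lambda j_l$ that meets $(r-1,a_l,D')$, where
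\[
D'=D-N_{\tau|P_{k_l}}-|A_l|.
\]
By \eqref{eq:open}, $D'(x)\ge\delta x/4$ for $x\ge a_l$. For $x>x_l$ this exceeds $|L'|$, so we may set $D'=\infty$ there. In the window, outside heavy and exceptional cells,
\[
D'(x)\ge(\lambda+3\delta-\delta-\delta/4)x\ge(\lambda+3\delta/4)x.
\]
Thus $D'$ has type $(\delta/4,\nu_l)$. The induction hypothesis and $x_l\le16|L'|/\delta$ give \eqref{eq:window}.

\medskip\noindent
\emph{(iv) Summation.} We have $\log(|L|/a)\le\sum_l\{\log(x_l/a_l)+\log(12/\delta)\}$. The $j_l$ are distinct integers in $[0,c/\lambda]$, apart from at most $\nu$ repetitions. Comparison with an integral gives
\[
\sum_l(c-\lambda j_l)^{r-1}\le\frac{c^r}{r\lambda}+(\nu+1)c^{r-1}.
\]
Also, $\sum_l(\nu_l+1)$ is at most a constant, depending on $\lambda$ and $\delta$, times $(\nu+1)(c+1)$. Summing \eqref{eq:window} gives the leading term $c^r/(r!\lambda^{2r-1})\le(c/\lambda^2)^r/r!$ and a remainder of the stated size.
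\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixedC}}

For $C=1$, Lemma~\ref{lem:table}(b) forces $w_i(J)=1/|J|$. On the input $z_i=1/i$, Holm's procedure rejects everything, but each stage of the sweep rejects only the last survivor. So $n$ stages are necessary. They also suffice: if a stage of this sweep rejects nothing and $U\ne\varnothing$, then $|U|\le h$ and every survivor has $z_i>1/|U|>1/(h+1)$.

For $d<C<d+1$, the upper bound follows from Theorem~\ref{thm:construct} with $\theta=C-d$, since $\binom{r+d}{d}\ge r^d/d!$.

For the lower bound, let $\Lambda_r(c,\kappa)$ be the least $\Lambda\in[1,\infty]$ such that $|L|\le\Lambda a$ whenever a table on $L$ of cost at most $c$ meets $(r,a,x\mapsto\kappa x)$. If $c<\kappa$, then $\Lambda_r(c,\kappa)=1$. Indeed, the constant chain has $N_\ell(x)\le cx<\kappa x$, which forces $|L|<a$.

\begin{lemma}\label{lem:fixedC}
If $0<5\epsilon<\kappa\le\min(1,c)$, there is $K=K(c,\epsilon)$ such that, for all $r\ge1$,
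\[
\log\Lambda_r(c,\kappa)\le Kr\bigl\{1+\log\Lambda_r(c-\kappa+5\epsilon,\ \kappa-2\epsilon)\bigr\}.
\]
\end{lemma}

Given $d\le C<d+1$, put $\kappa_j=1-2j\epsilon$, $c_0=C$ and $c_{j+1}=c_j-\kappa_j+5\epsilon$. For sufficiently small $\epsilon$, depending only on $C$, the lemma applies to $(c_j,\kappa_j)$ for all $j<d$, and $c_d<\kappa_d$. Applying it $d$ times and using Lemma~\ref{lem:meet}, we find that an $r$-stage procedure with factor $C$ requires $\log n\le\log\Lambda_r(C,1)=O(r^d)$. This proves the theorem.

\begin{proof}[Proof of Lemma~\ref{lem:fixedC}]
We may assume that $\Lambda=\Lambda_r(c-\kappa+5\epsilon,\kappa-2\epsilon)$ is finite. Put
\[
Q=3\Lambda/\epsilon,\qquad M=\lceil2c/\epsilon\rceil,\qquad R=(c/\epsilon)(2Q)^M.
\]
Then $R\ge4/\epsilon$, and it suffices to show that $\Lambda_r(c,\kappa)\le R^{4r}$.

\medskip\noindent
\emph{(i) An interval with little weight.} If $v\ge0$, $\sum_iv_i\le c$ and $y>0$, there is an $a'$ with
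\begin{equation}\label{eq:light}
cy/\epsilon\le a',\qquad 2Qa'\le Ry,\qquad N_v(x)\le\epsilon x\ \text{ for }x\in[a',Qa'].
\end{equation}
To see this, try $a'=(cy/\epsilon)(2Q)^j$ for $0\le j<M$. A violation at $x$ makes $[x,2x]$ contribute more than $\epsilon/2$ to the integral in \eqref{eq:mass}. These intervals do not overlap for different $j$, so not all $M$ choices can fail.

\medskip\noindent
\emph{(ii) The invariants.} Suppose that a table of cost at most $c$ meets $(r,a,x\mapsto\kappa x)$ and that $|L|\ge aR^{4r}$. We construct a chain $U_0,\ldots,U_r$, with successive traces $\ell^0,\ldots,\ell^r$, and real numbers $b_s$ such that
\begin{enumerate}
\item[(I1)] $aR^{4(r-s)}\le b_s\le|U_s|$;
\item[(I2)] $\ell^s_i<1/b_s$ for $i\notin U_s$;
\item[(I3)] $N_{\ell^s}(x)\le(\kappa-4\epsilon)x$ for $a\le x\le|U_s|/\epsilon$.
\end{enumerate}
They hold for $s=0$ with $b_0=|L|$, since $\ell^0=0$. If they hold through step $s$, then
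\begin{equation}\label{eq:safe}
N_{\ell^s}(x)\le(\kappa-3\epsilon)x\qquad\text{for all }x\ge a.
\end{equation}
Indeed, take the largest $t\le s$ with $x\le|U_t|/\epsilon$, or $t=0$ if there is none. Then $N_{\ell^t}(x)\le(\kappa-4\epsilon)x$. If $t<s$, the later changes to the trace affect at most $|U_{t+1}|<\epsilon x$ entries.

At $s=r$, (I1) and \eqref{eq:safe} contradict the assumption that the table meets $(r,a,x\mapsto\kappa x)$. It therefore remains to extend the chain from step $s<r$ to step $s+1$. Note that (I2) and (T2) give
\begin{equation}\label{eq:live}
N_{\ell^s}(x)\le N_{w(U_s)}(x)\qquad\text{for }x\le b_s.
\end{equation}

\medskip\noindent
\emph{(iii) Large thresholds are scarce.} We claim that, for every $V\subseteq U_s$,
\begin{equation}\label{eq:scarce}
N_{w(V)}(y)\le(\kappa-5\epsilon)y\qquad\text{for }a\le y\le\min(|V|,b_s)/R.
\end{equation}
Suppose that this fails at $y$, and let $A=\{i\in V:w_i(V)\ge1/y\}$. Then $\sum_{i\in A}w_i(V)>\kappa-5\epsilon$. Choose $a'\ge a$ by \eqref{eq:light} with $v=w(U_s)$. We have $|A|\le cy\le\epsilon a'$ and $\min(|V|,b_s)\ge2Qa'$. Hence there is $L'\subseteq V\setminus A$ with
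\[
|L'|=\lfloor\epsilon Qa'\rfloor=\lfloor3\Lambda a'\rfloor>\Lambda a'.
\]

Lemma~\ref{lem:restrict} gives a table on $L'$ of cost at most $c-\kappa+5\epsilon$ that meets $(r,a',D')$, where $D'(x)=\kappa x-N_{\ell^s}(x)-|A|$. On $[a',Qa']$, \eqref{eq:light} and \eqref{eq:live} give $D'(x)\ge(\kappa-2\epsilon)x$. For $x>Qa'$, \eqref{eq:safe} gives $D'(x)\ge2\epsilon x>|L'|$. This table therefore meets $(r,a',x\mapsto(\kappa-2\epsilon)x)$, contradicting the definition of $\Lambda$. This proves \eqref{eq:scarce}.

\medskip\noindent
\emph{(iv) Extending the chain.} Let $k=\lfloor\epsilon b_s/(2R)\rfloor$. Since $b_s\ge R^4$ and $R\ge4/\epsilon$, we have $k\ge b_s/R^2$. By \eqref{eq:light} with $y=k/R^2$, there is $b_{s+1}\in[k/R^2,k/R]$ such that the set
\[
Z=\{i\in U_s:w_i(U_s)\ge1/b_{s+1}\}
\]
has at most $\epsilon b_{s+1}$ members. Let $U_{s+1}$ be the union of $Z$ and the first $k$ members of $U_s$. Then $k\le|U_{s+1}|\le2k$. Condition (I1) holds for $s+1$, and (I2) follows from (T2), (T3) and $b_{s+1}\le b_s$. In particular, \eqref{eq:live} holds for $s+1$.

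We check (I3) in two ranges. If $a\le x\le b_{s+1}$, then \eqref{eq:live} for $s+1$ and \eqref{eq:scarce} with $V=U_{s+1}$ give $N_{\ell^{s+1}}(x)\le(\kappa-5\epsilon)x$.

If $b_{s+1}<x\le|U_{s+1}|/\epsilon$, then $x\le b_s/R$. By (I2), indices outside $U_s$ do not contribute to $N_{\ell^{s+1}}(x)$. By (T2) and (T3), indices in $U_s\setminus Z$ have $\ell_i^{s+1}\le w_i(U_s)$. Using \eqref{eq:scarce} with $V=U_s$, we obtain
\[
N_{\ell^{s+1}}(x)\le N_{w(U_s)}(x)+|Z|\le(\kappa-4\epsilon)x.
\]
This establishes (I3) and completes the construction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:family}}

\emph{Upper bounds.} Modify Algorithm~\ref{alg} as follows. On entering a family that has survivors, let $u$ be the total number of survivors, and let $j$ be one plus the number in earlier families. Test the whole family at threshold $\beta f_u(j)$.

These thresholds depend only on rejection counts and again define a table. The proofs of Lemma~\ref{lem:table}(a) and of $(*)$ in Section~\ref{app:construct} apply with the survivor set taken on entry to the family. The value of $j$ is at most $q-1$ below the position of any tested hypothesis among the survivors. The weights of a set of size $u$ therefore sum to at most
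\begin{equation}\label{eq:shift}
\sum_{j=1}^uf_u(j)+(q-1)f_u(1).
\end{equation}
This exceeds the price by at most $q-1$. Together with Theorem~\ref{thm:fixedr} and its proof, this gives the first assertion.

For the second, put $\eta=(C-d)/3$. Take a schedule of price at most $d+\eta$ and depth $r=O\{(\log n)^{1/d}\}$, and replace $f$ by
\[
\tilde f_u(j)=\max\bigl\{\min(f_u(j),\eta/q),\ 1/u\bigr\}+\eta/u .
\]
This function is nonincreasing in both arguments. If $u\le q/\eta$, the weights of a set of size $u$ sum to $1+\eta$. Otherwise the first term equals $\min(f_u(j),\eta/q)$, and \eqref{eq:shift} applied to that term bounds the total by $(d+\eta)+\eta+\eta=C$. So the procedure is valid.

Let $u_0=\lceil q/\eta\rceil$. After $r$ stages, either all of Holm's rejections have been made or at most $u_0$ hypotheses survive. This is trivial if $u_0\ge n$. Otherwise it follows from $(*)$ with $h'=\max(h,u_0)$.

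A further stage that starts with $u\ge1$ survivors uses thresholds at least $\beta/k$, where $k=\lceil u/(1+\eta)\rceil$. If $k\le h$, it completes Holm's rejections. If $k>h$, it leaves at most $k-1<u/(1+\eta)$ survivors by \eqref{eq:holm}. Hence $O\{\log(2q)\}$ further stages suffice. Since $n=mq\ge2$, the total is $O\{\log q+(\log m)^{1/d}\}$.

\medskip\noindent
\emph{Lower bounds.} Theorem~\ref{thm:fixedC} gives $\Omega\{(\log m)^{1/d}\}$ stages. For the other term, give the members of the first family the values $z=1,1/2,\ldots,1/q$, and give all other hypotheses $z=1/n$. Holm's procedure rejects everything.

Suppose that $u\ge1$ members of the first family survive on entry. Raising their $p$-values to one preserves the history up to entry, so the cost bound in Lemma~\ref{lem:table}(b) shows that their common threshold is at most $\alpha/u$. On the original input, at least $u/C-1$ of them therefore survive this visit. Thus $u+C/(C-1)$ decreases by a factor of at most $C$ in each stage, and $\Omega(\log q)$ stages are necessary. \qed

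\end{document}
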